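# The Exact Cost of Adaptation in Distributed Gaussian Mean Estimation with Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines observes one draw from $\mathcal N(\theta,\sigma^2)$, where $\theta\in[0,1]$ and only a lower bound $\sigma_0=2^{-J}$ on $\sigma$ is known. Cai and Wei showed that independent protocols using $B$ bits in total lose a factor of order at least $\sqrt{mJ/B}$ against the centralized risk. We show that the loss is asymptotically $\max\{1,mJ/B\}$, with leading constant one. More generally, a machine allowed $b$ bits is worth asymptotically $\min\{1,b/J\}$ observations, whatever the allocation of the budget. The minimax rate is also determined for every finite allocation.

We then quantify how much interaction is needed to remove the loss. A feedback message with $K$ possible values replaces $J$ by $J/K$, and no protocol does better. For sufficiently many one-bit machines, $\log_2\log_2(1/\sigma_0)-O(1)$ bits of feedback are therefore necessary and sufficient for rate-optimal adaptation.

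*Keywords:* adaptive estimation, communication constraints, de Bruijn identity, feedback, sharp minimax constant.

## 1. Introduction

In the centralized setting, the sample mean estimates a Gaussian mean without any knowledge of the variance. Under communication constraints this is no longer possible for free. A quantizer is informative only at the noise levels that match its resolution, so a machine that does not know the variance has to spread its bits over many scales.

Cai and Wei (2022) identified this cost of adaptation. They proved that, without interaction, the centralized rate can be attained for all $\sigma\ge\sigma_0$ if and only if the total budget is at least of order $m\log(1/\sigma_0)$. Their main theorem also bounds the loss of efficiency from below at smaller budgets, but has no matching upper bound there. The goal of this paper is to determine that loss.

### 1.1. Distributed protocols

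Machine $i\in\{1,\dots,m\}$ holds an observation $X_i$ and sends a transcript $Z_i\in\{0,1\}^{b_i}$ to a central machine. The budgets $b=(b_1,\dots,b_m)$ are nonnegative integers with sum $B\ge1$. All machines may use private randomness and a public random variable $U$ independent of the data. The estimator is a function of $U,Z_1,\dots,Z_m$.

- **Independent protocols.** $Z_i$ is generated from $X_i$ and $U$.
- **Protocols with $K$-ary feedback.** The machines speak in an order fixed by the protocol. Machine $i$ first receives a symbol $F_i\in\{1,\dots,K\}$, computed from $U$ and the earlier transcripts. Then $Z_i$ is generated from $X_i$, $F_i$ and $U$.

Write $\mathcal A_K(b)$ for the second class. The independent protocols form $\mathcal A_1(b)$, and every sequential protocol with budgets $b$ belongs to $\mathcal A_K(b)$ for $K=2^B$.

### 1.2. Main results and contribution

Let $J=\log_2(1/\sigma_0)$. Let $R_{ind}(\sigma_0,B)$ be the minimax ratio of the risk of an independent protocol to the centralized benchmark, as defined in Section 2. For $B\le mJ$, Theorem 1 of Cai and Wei (2022) gives $R_{ind}\gtrsim\sqrt{mJ/B}$. We prove that, for all $m,B\ge1$ and $\sigma_0\le1/2$,
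$$
R_{ind}(\sigma_0,B)\asymp 1+\frac{mJ}{B}+m4^{J-B},
$$
and that, as $J$, $m$ and $B/J$ tend to infinity at arbitrary relative speeds,
$$
R_{ind}(\sigma_0,B)=(1+o(1))\max\Big\{1,\frac{mJ}{B}\Big\}.
$$

These statements follow from results for a prescribed allocation $b$, whose effective sample size is $\sum_i\min\{1,b_i/J\}$. In particular, $J$ machines sending one bit each are, to first order, as useful as one machine sending $J$ bits. The sharp constant extends to the multivariate problem.

With $K$-ary feedback, $K\le J$, the effective sample size becomes $\sum_i\min\{1,Kb_i/J\}$. This interpolates between the independent and interactive protocols compared by Cai and Wei.

### 1.3. Related literature

The closest work is Cai and Wei (2022). The problem, the efficiency criterion, and the idea of averaging an information measure over locations and scales are theirs. For known variance, minimax rates for arbitrary budgets are due to Cai and Wei (2024), and asymptotic constants for one-bit protocols were studied by Kipnis and Duchi (2022).

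Kumar and Vatedka (2026) consider one-bit estimation in location–scale families. They find the optimal interactive constant for a class of log-concave families and prove constant-factor gaps for non-interactive protocols. For moment classes with a known scale, Miao (2026) and Lau and Scarlett (2026b), among other concurrent work, show that interaction is unnecessary. Lau and Scarlett (2026a) treat an unknown scale with sequential queries. These results do not determine $R_{ind}$.

Several of our tools are borrowed. The lower bound applies the van Trees inequality to the Fisher information of the transcripts, as in Barnes, Han and Özgür (2020). We control that information with de Bruijn's identity (Stam, 1959) in its semigroup form (Bakry, Gentil and Ledoux, 2014).

In the upper bound, Gray-code localization and square-wave refinement come from Cai and Wei (2024). Periodic encoders also appear in Braverman et al. (2016), and Joseph et al. (2019) divide users among dyadic scales. The remaining ingredients are the empirical characteristic function and Le Cam's one-step correction. The new point is that a single entropy identity both limits all protocols and shows that periodic quantizers attain the limit.

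### 1.4. Organization of the paper

Section 2 formulates the problem. Section 3 treats independent protocols, and Section 4 treats limited feedback. Section 5 discusses what remains open. The proofs are in Section 6.

### 1.5. Notation and definitions

We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. The letter $G$ denotes a standard Gaussian variable or vector, and $\phi$ is the standard Gaussian density. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$. The constants in $\asymp$ and $\gtrsim$ are absolute.

## 2. Problem Formulation

Let $X_1,\dots,X_m$ be i.i.d. $\mathcal N(\theta,\sigma^2I_d)$, with $\theta\in[0,1]^d$ and $\sigma\ge\sigma_0=2^{-J}$, where $J\ge1$. For an integer $1\le K\le J$, the minimax relative efficiency is
$$
R_K(\sigma_0,b)=\inf_{\hat\theta\in\mathcal A_K(b)}\ \sup_{\theta\in[0,1]^d,\ \sigma\ge\sigma_0}\ \frac{\mathbb E\|\hat\theta-\theta\|^2}{d\,\big((\sigma^2/m)\wedge1\big)} .
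$$
Under a total budget, put $R_{ind}(\sigma_0,B)=\min_{\sum b_i=B}R_1(\sigma_0,b)$. Define the *effective sample size*
$$
N_K=\sum_{i=1}^m\min\Big\{1,\frac{Kb_i}{dJ}\Big\}.
$$

Cai and Wei (2022) take $d=1$ and use uniquely decodable transcripts of total length at most $B$. In an independent protocol of that kind, the maximal lengths $b_i$ sum to at most $B$. By the Kraft–McMillan inequality, $Z_i$ then has at most $2^{b_i}$ values, so our lower bounds cover their class. Our estimators use no public randomness, so our upper bounds hold in their class as well.

## 3. Optimal Adaptive Estimation under Independent Protocols

### 3.1. Lower bound analysis

Put
$$
J_*=J-4-\tfrac12\log\ln(2dJ).
$$

**Theorem 1.** *If $J_*>0$, then*
$$
R_1(\sigma_0,b)\ge m\Big(\sum_{i=1}^m\min\Big\{1,\frac{b_i}{dJ_*}\Big\}+\frac2{J_*}\Big)^{-1},
\qquad\text{and hence}\qquad
R_{ind}(\sigma_0,B)\ge\frac{mdJ_*}{B+2d}.
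$$
*If $d=1$, then $R_1(\sigma_0,b)\ge m/(500N_1)$ for every $J\ge1$.*

The proof rests on the fact that Fisher information is the rate at which added noise produces entropy in the transcript. A transcript of $\beta$ bits has entropy at most $\beta\ln2$, and all noise levels must share this amount.

**Lemma 1.** *Let $Z$ be generated from $X\sim\mathcal N(\theta,tI_d)$ by a fixed Markov kernel with at most $2^\beta$ outputs. Let $H(\theta,t)$ be the entropy of $Z$ in nats, and let $I(\theta,t)$ be the trace of its Fisher information for $\theta$. Then*
$$
t\,I(\theta,t)=\mathbb E\Big\|\mathbb E\Big[\frac{X-\theta}{\sqrt t}\,\Big|\,Z\Big]\Big\|^2\le d,
\qquad
\partial_tH-\tfrac12\Delta_\theta H=\tfrac12 I. \tag{1}
$$
*Moreover, for all $\mu\in\mathbb R^d$ and $T>0$,*
$$
\int_0^T\mathbb E\,I\big(\mu+\sqrt{T-t}\,G,\ t\big)\,dt\le2\beta\ln2. \tag{2}
$$

### 3.2. Optimal estimator under independent protocols

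We describe the estimator for $d=1$. Fix a small $\varepsilon>0$. The construction uses an absolute constant $C_1$ and constants $q,b_0,S,V,M,D$ that depend only on $\varepsilon$. They are chosen in Sections 6.4 and 6.5. The constants $q$ and $S$ are powers of two.

In this section $L=J$, $N=N_1$, and $W$ is the set of integers within distance $D$ of $[-J,0]$. The three encoding steps use disjoint sets of machines. A *group* of machines sends a list of bits by dividing the list among its members, each of whom evaluates its share on its own observation.

**Step 1: Coarse localization.** Define the Gray digits
$$
g_j(x)=\mathbb 1\{\cos(\pi2^{-j-1}x)<0\},\qquad j\in\mathbb Z.
$$
On every dyadic interval of length $2^{j+1}$, the digit $g_j$ takes one value on each open half, and the two values differ. Hence $g_{j_0},\dots,g_{j_1}$ label the dyadic cells of length $2^{j_0}$ in $[0,2^{j_1+1}]$ bijectively. To *decode* a word is to return the midpoint of its cell.

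Take $j_0=-\lceil J\rceil-2$ and $j_1=\lceil\frac12\log N\rceil$. Each of $k=\lceil200\ln N\rceil$ groups sends these digits, which are decoded as $Y_1,\dots,Y_k$. Let $[\theta_0,\theta_0+s]$ be a shortest interval containing at least $0.8k$ of these points.

**Step 2: Preliminary estimation of $\theta$ and $\sigma$.** Form $n=\lceil\varepsilon N\rceil$ groups. A group *reports level $j$* by sending two random signs whose conditional means are $\cos(2^{-j}X)$ and $\sin(2^{-j}X)$.

Every group reports all levels $j\in W$ with $2^j\le S$. Each level with $S<2^j\le2C_1^2\sqrt N$ is reported by $\lfloor\frac n3(S2^{-j})^{1/2}\rfloor$ groups. These counts sum to less than $n$, so each group needs to report at most one such extra level.

The central machine takes $j=\lceil\log(C_1s)\rceil$ and $\omega=2^{-j}$. Let $\hat\varphi$ be the average of the level-$j$ reports, read as complex numbers. Using the principal argument, solve
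$$
e^{-\mathrm i\omega\theta_0}\hat\varphi=\exp\{\mathrm i\omega(\tilde\theta-\theta_0)-\omega^2\tilde\sigma^2/2\}
$$
for $\tilde\theta$ and $\tilde\sigma>0$. Then project $\tilde\theta$ onto $[0,1]$.

**Step 3: The main transcripts.** Call a remaining machine *large* if $b_i\ge b_0$, and *small* if $1\le b_i<b_0$.

Arrange $W$ cyclically in increasing order. Give the large machines arcs of $a_i=(b_i\wedge\lfloor L\rfloor)-3q$ positions, laid end to end around the cycle. A large machine sends:

- the binary digit $\lfloor2^{-j}X_i\rfloor\bmod2$ for each $j$ in its arc and in the next $2q$ positions;
- $\operatorname{sign}(X_i)$ and $\lfloor q\log|X_i|\rfloor\bmod q^2$, which together take at most $q$ bits.

Let $N_s$ be the sum of $b_i/L$ over the small machines. A set of $\lfloor\pi N_s/2\rfloor$ small machines send $\operatorname{sign}(X_i)$. Among the other small machines, suppose that $m_\beta$ have budget $\beta$. Put $\mathcal G=\{0,1/M,\dots,(M-1)/M\}$. For each pair $(\alpha,\ell)\in\mathcal G\times(W+\mathcal G)$, a separate set of $\nu_\beta=\lfloor m_\beta/(M^2|W|)\rfloor$ of them send
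$$
\Pi_\beta(\alpha+2^{-\ell}X_i),\qquad\text{where }\Pi_\beta(x)=\lfloor x\rfloor\bmod2^\beta .
$$

The next lemma says that, at any relevant scale, these transcripts supply the information of almost $N$ observations. It also says that the resulting scores are almost insensitive to $\sigma$.

**Lemma 2.** *There is $A=A(\varepsilon)\ge1$ such that the following holds when $L,N\ge C_\varepsilon$ and the machines of Step 3 satisfy $\sum\min\{1,b_i/L\}\ge(1-6\varepsilon)N$. Let $\tilde\theta\in[0,1]$ and $\tilde\sigma>0$. Suppose that either $\tilde\sigma>S$, or $W$ contains all integers within $q+V+1$ of $\log\tilde\sigma$.*

*Then there are a set $\mathcal I$ of at most $AN$ machines of Step 3 and functions $f_i$ with $|f_i|\le A$, such that $f_i((X_i-\tilde\theta)/\tilde\sigma)$ is computable from $Z_i$ and the sums*
$$
\Lambda=\sum_{i\in\mathcal I}\mathbb E[Gf_i(G)],\qquad
\Omega=\sum_{i\in\mathcal I}\mathbb Ef_i(G)^2,\qquad
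\Gamma=\sum_{i\in\mathcal I}\mathbb E[(G^2-1)f_i(G)]
$$
*satisfy*
$$
\Lambda\ge(1-C\varepsilon)N,\qquad
\Omega\le(1+C\varepsilon)\Lambda,\qquad
|\Gamma|\le C\varepsilon\Lambda\min\{1,S/\tilde\sigma\}. \tag{3}
$$

**Step 4: Final estimation of $\theta$.** Compute
$$
\theta^\dagger=\tilde\theta+\frac{\tilde\sigma}{\Lambda}\sum_{i\in\mathcal I}\Big[f_i\Big(\frac{X_i-\tilde\theta}{\tilde\sigma}\Big)-\mathbb Ef_i(G)\Big].
$$
If a required quantity is undefined, or Lemma 2 does not apply, put $\theta^\dagger=\theta_0$. Obtain $\hat\theta$ by projecting $\theta^\dagger$ first onto $[\theta_0-C_1s,\theta_0+C_1s]$ and then onto $[0,1]$.

The preliminary estimates are used only for decoding, so the protocol is independent. For $d>1$ it is applied to each coordinate.

**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $J\ge C_\varepsilon$ and $N_1\ge C_\varepsilon$, some $\hat\theta\in\mathcal A_1(b)$ satisfies*
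$$
\mathbb E\|\hat\theta-\theta\|^2\le d\min\Big\{(1+\varepsilon)\frac{\sigma^2}{N_1},\,1\Big\}
\qquad\text{for all }\theta\in[0,1]^d,\ \sigma\ge\sigma_0 .
$$
*Since $N_1\le m$, it follows that $R_1(\sigma_0,b)\le(1+\varepsilon)m/N_1$.*

### 3.3. The minimax relative efficiency

**Theorem 3.**

*(i) Suppose that $J\to\infty$ and $\log\log(3d)=o(J)$. If $N_1\to\infty$, then*
$$
R_1(\sigma_0,b)=(1+o(1))\,\frac m{N_1}.
$$
*If $m\to\infty$ and $B/(dJ)\to\infty$, then*
$$
R_{ind}(\sigma_0,B)=(1+o(1))\max\Big\{1,\frac{mdJ}B\Big\}.
$$

*(ii) For $d=1$ and all $m$, $b$ and $J\ge1$,*
$$
R_1(\sigma_0,b)\asymp\frac m{N_1}+m4^{J-B},
\qquad
R_{ind}(\sigma_0,B)\asymp1+\frac{mJ}B+m4^{J-B}.
$$

**Remark 1.** Let $d=1$ and fix $r>1$. By part (i), the least budget that achieves relative efficiency $r$ is $(1+o(1))mJ/r$ as $m,J\to\infty$. The lower bound of Cai and Wei (2022) gives order $mJ/r^2$.

**Remark 2.** If the allocation can be chosen freely and $B\ge CJ$, the order $1+mJ/B$ is already attained by running the estimator of Cai and Wei (2022) on a subset of the machines. Theorem 2 adds the constant and covers every prescribed allocation, including one bit per machine.

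## 4. Optimal Adaptive Estimation under Limited Feedback

### 4.1. Optimal estimator with one broadcast

Let $d=1$, $L=J/K$ and $N=N_K$. Divide $[-J,0]$ into $K$ intervals of length $L$. After Step 1, the central machine broadcasts the index of an interval $\mathcal B$ that contains the projection of $\log s$ onto $[-J,0]$. Steps 2–4 are then run with $W$ equal to the set of integers within distance $D$ of $\mathcal B$. For $K=1$ this is the protocol of Section 3.2.

**Theorem 4.** *Let $d=1$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $J/K\ge C_\varepsilon$ and $N_K\ge C_\varepsilon K\log(2K)$, some $\hat\theta\in\mathcal A_K(b)$ using a single broadcast satisfies*
$$
\mathbb E(\hat\theta-\theta)^2\le\min\Big\{(1+\varepsilon)\frac{\sigma^2}{N_K},\,1\Big\}
\qquad\text{for all }\theta\in[0,1],\ \sigma\ge\sigma_0 .
$$

### 4.2. Lower bound under limited feedback

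To first order, nothing more is gained by sending a fresh feedback symbol to each machine.

**Theorem 5.** *For every $d$, if $J_*>0$, then*
$$
R_K(\sigma_0,b)\ge m\Big(\sum_{i=1}^m\min\Big\{1,\frac{Kb_i}{dJ_*}\Big\}+\frac2{J_*}\Big)^{-1}.
$$
*If $d=1$, then $R_K(\sigma_0,b)\ge m/(500N_K)$ for every $J\ge1$.*

**Corollary 1.** *Let $d=1$. If $J/K\to\infty$ and $N_K/(K\log(2K))\to\infty$, then $R_K(\sigma_0,b)=(1+o(1))m/N_K$. There is also an absolute constant $C$ such that $R_K(\sigma_0,b)\asymp m/N_K$ whenever $1\le K\le J$ and $N_K\ge CK\log(2K)$.*

**Remark 3.** With $m\ge CJ\log(2J)$ one-bit machines, Corollary 1 gives $R_K\asymp J/K$. Bounded relative efficiency is therefore possible if and only if the feedback has at least $\log J-O(1)$ bits. The interactive estimators of Cai and Wei (2022) and Kumar and Vatedka (2026) give the machines an estimate of $\theta$. Specifying $\theta$ to accuracy $\sigma_0$ takes about $J$ bits, so exponentially less feedback suffices.

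**Table 1.** Minimax relative efficiency for $d=1$, in the asymptotic regimes of Theorem 3(i) and Corollary 1.

| Protocol and budget | Cai and Wei (2022) | This paper |
|---|---|---|
| Independent, total budget $B\le mJ$ | $\gtrsim\sqrt{mJ/B}$ | $(1+o(1))\,mJ/B$ |
| Independent, one bit per machine | $\gtrsim\sqrt J$ | $(1+o(1))\,J$ |
| $K$-ary feedback, one bit per machine | not treated | $(1+o(1))\,J/K$ |

## 5. Discussion

The constant one comes from the large number of scales. When $J/K$ stays bounded, our results give only the rate, and the constant should depend on the design of individual quantizers. We have not optimized $C_\varepsilon$ or determined the second-order term. For $K>1$, we have not determined the rate when $N_K$ is of smaller order than $K\log(2K)$.

The entropy identity uses the heat equation. It would be interesting to know which constant replaces one in other location–scale families, and what happens in dimensions so large that $\log\log d$ is comparable to $J$.

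## 6. Proofs

### 6.1. Proof of Lemma 1

Discard the outputs whose probability is identically zero. The remaining probabilities $p_z(\theta,t)$ are positive and smooth for $t>0$. They satisfy
$$
\partial_tp_z=\tfrac12\Delta p_z,\qquad \nabla p_z/p_z=\mathbb E[X-\theta\mid Z=z]/t .
$$
The second identity and Jensen's inequality give the first part of (1). The second part follows from
$$
\partial_tH=-\tfrac12\sum_z(1+\ln p_z)\Delta p_z,
\qquad
\Delta H=-\sum_z(1+\ln p_z)\Delta p_z-\sum_z\frac{\|\nabla p_z\|^2}{p_z}.
$$

Let $(\xi_r)$ be a Brownian motion started at $\mu$. By (1) and Itô's formula,
$$
H(\xi_r,T-r)+\tfrac12\int_0^rI(\xi_u,T-u)\,du,\qquad0\le r<T,
$$
is a nonnegative local martingale. Its expectation is therefore at most $H(\mu,T)\le\beta\ln2$. Dropping the first term and letting $r\uparrow T$ gives (2). ∎

### 6.2. Proof of Theorems 1 and 5

Theorem 1 is the case $K=1$ of Theorem 5.

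We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let a finite-valued observation have positive smooth probabilities and Fisher information trace $I(\theta)$. Let $w$ be a Lipschitz prior density on $[0,1]^d$ that vanishes on the boundary. Then
$$
\int\mathbb E_\theta\|\hat\theta-\theta\|^2\,w(\theta)\,d\theta\ \ge\ \frac{d^2}{\int Iw+\int\|\nabla w\|^2/w}. \tag{4}
$$
With public randomness, apply (4) given $U$ and then use Jensen's inequality. This replaces $I$ by its average over $U$.

Fix a protocol with finite maximal relative efficiency $R$, and put $n_0=m/R$. At each variance $t\ge\sigma_0^2$, its risk is at most $d\,t/n_0$.

Given $U$, let $I_{i,\kappa}(\theta,t)$ be the information trace of the kernel that machine $i$ uses when $F_i=\kappa$. The conditional scores of successive transcripts are martingale differences. The information trace of the whole transcript is therefore
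$$
\sum_i\mathbb E\big[I_{i,F_i}(\theta,t)\mid U\big]\le\sum_i\min\Big\{\frac dt,\ \sum_{\kappa=1}^KI_{i,\kappa}(\theta,t)\Big\}. \tag{5}
$$

*The priors.* Assume $J_*>0$, which forces $J>4$. Put $\eta=1/(2dJ)\le1/8$ and $T=1/(32\ln(2dJ))<1/64$. Then
$$
\tfrac12\log\frac{T}{2\sigma_0^2}=J_*+1\le J .
$$
For $\sigma_0^2\le t\le T/2$, put $v=T-t$ and let $\gamma$ be the density of $\mathcal N(\frac12,v)$. Let $\chi(x)=\min\{1,4x,4(1-x)\}_+$. Then
$$
\zeta:=\int\chi^2\gamma\ \ge\ 1-\mathbb P(\sqrt v|G|>1/4)\ \ge\ 1-e^{-1/(32T)}=1-\eta .
$$
Let $w_t$ be the $d$-fold product of $\chi^2\gamma/\zeta$. Since $\zeta^d\ge1-1/(2J)$, the density $w_t$ is at most $(1-1/(2J))^{-1}$ times the density of $\mathcal N(\frac12\mathbf 1,(T-t)I_d)$. The Fisher information of each factor is
$$
\frac1\zeta\int\Big(2\chi'(x)-\chi(x)\frac{x-1/2}v\Big)^2\gamma(x)\,dx\le\frac{128\eta+2/v}{1-\eta}\le\frac3v .
$$

*Integration over the variance.* Let $\bar I_i(t)$ be the $i$th term on the right of (5), averaged over $U$ and $\theta\sim w_t$. By (4),
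$$
\frac{d\,n_0}t\le\sum_i\bar I_i(t)+\frac{3d}{T-t}. \tag{6}
$$
Apply (2) to each of the $K$ kernels of machine $i$. This gives
$$
\int_{\sigma_0^2}^{T/2}\bar I_i(t)\,dt\le(2\ln2)\min\Big\{d(J_*+1),\ \frac{Kb_i}{1-1/(2J)}\Big\}.
$$
Now integrate (6) over $[\sigma_0^2,T/2]$ and divide by $2d(J_*+1)\ln2$. The last term of (6) integrates to at most $3d\ln2$, and $(J_*+1)(1-1/(2J))\ge J_*$. Hence
$$
n_0\le\sum_i\min\Big\{1,\frac{Kb_i}{dJ_*}\Big\}+\frac2{J_*},
$$
which is the first assertion.

Let $d=1$. If $J\ge12$, then $J_*\ge J/2$. Since $N_K\ge1/J$, we get $n_0\le6N_K$.

If $J<12$, let $m'\ge1$ be the number of positive budgets, so that $N_K\ge m'/12$. Apply (4) and (5) at $t=1$ with $w(\theta)=2\sin^2(\pi\theta)$. This gives $n_0\le m'+4\pi^2\le41m'\le500N_K$. ∎

### 6.3. A lemma on Gray decoding

**Lemma 3.** *Let $j_0\le j_1$ and $\theta\in[0,2^{j_1+1}]$. Let $Y$ be the decoding of the word $(g_j(X^{(j)}))_{j_0\le j\le j_1}$. Here each $X^{(j)}$ has law $\mathcal N(\theta,\sigma^2)$, and their dependence is arbitrary.*

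*(a) $\mathbb E(Y-\theta)^4\le C(2^{j_0}+\sigma)^4$.*

*(b) If $2^{j_0+2}\le\sigma\le2^{j_1}$, then $Y$ lies in any given interval of length at most $\sigma/4$ with probability at most $0.7$.*

*Proof.* (a) Let $r_j$ be the distance from $\theta$ to the odd multiples of $2^j$. These are the points where $g_j$ switches. We first show that
$$
|Y-\theta|\le2^{j_0-1}+2\sum_jr_j\,\mathbb 1\{g_j(X^{(j)})\ne g_j(\theta)\}. \tag{7}
$$
Start from $x=\theta$ and process $j=j_1,j_1-1,\dots,j_0$. At stage $j$, the points $x$ and $Y$ lie in a common closed dyadic interval of length $2^{j+1}$. If they are strictly on opposite sides of its midpoint, reflect $x$ in that midpoint. Afterwards they lie in a common closed half.

For every $l<j$, this reflection preserves both $g_l(x)$ and the distance from $x$ to the odd multiples of $2^l$. A reflection at stage $j$ therefore occurs only if $g_j(Y)\ne g_j(\theta)$, and it moves $x$ by $2r_j$. At the end, $|x-Y|\le2^{j_0-1}$. Since $g_j(Y)=g_j(X^{(j)})$, this proves (7).

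The $j$th event in (7) has probability at most $\mathbb P(\sigma|G|\ge r_j)\le e^{-r_j^2/(2\sigma^2)}$. By Minkowski's inequality, it remains to show that $\sum_jr_je^{-r_j^2/(8\sigma^2)}\le C\sigma$.

Since $r_j\le2^j$, the terms with $2^j\le\sigma$ sum to at most $2\sigma$. For $j<l$ we have $r_j+r_l\ge2^j$. So for each integer $a\ge1$, at most one index with $r_j<a\sigma$ has $2^j\ge2a\sigma$. It follows that at most $3+\log a$ indices satisfy both $2^j>\sigma$ and $r_j<a\sigma$. The remaining terms thus sum to at most
$$
\sigma\sum_{a\ge1}(3+\log a)\,a\,e^{-(a-1)^2/8}\le C\sigma .
$$

(b) Choose $j$ with $\sigma/4<2^j\le\sigma/2$, so that $j_0\le j<j_1$. The given interval contains at most one multiple of $2^j$. Hence $g_l$ is constant on it for some $l\in\{j,j+1\}$. Since $2^l\le\sigma$, the Fourier series of $\operatorname{sign}\cos$ gives
$$
\big|\mathbb E[1-2g_l(X^{(l)})]\big|\le\frac4\pi\sum_{a=1,3,5,\dots}\frac{e^{-a^2\pi^2/8}}a<0.4 .
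$$
So each value of $g_l(Y)=g_l(X^{(l)})$ has probability at most $0.7$. ∎

### 6.4. Proof of Lemma 2

Throughout, $\varepsilon$ is smaller than a suitable absolute constant. We first construct three kinds of score functions, fixing the constants along the way.

*Binary digits.* Put $j=\lfloor\log\tilde\sigma\rfloor-q$. The digits in positions $j,\dots,j+2q$ determine $2^j\lfloor2^{-j}X\rfloor$ modulo $2^{j+2q+1}$. Let $\hat X$ be its representative in $[\tilde\theta-2^{j+2q},\tilde\theta+2^{j+2q})$. For $X=\tilde\theta+\tilde\sigma y$, define $f(y)=(\hat X-\tilde\theta)/\tilde\sigma$.

Then $|f|\le2^q$, and $|f(y)-y|\le2^{-q}$ whenever $|y|\le2^{q-2}$. Hence
$$
\mathbb E(f(G)-G)^2\le4^{-q}+25\,\mathbb E\big[G^2\mathbb 1\{|G|>2^{q-2}\}\big]. \tag{8}
$$

*Logarithmic code.* Let $\hat e$ be the representative of $\lfloor q\log|X|\rfloor$ modulo $q^2$ in $[q\log\tilde\sigma-q^2/2,\ q\log\tilde\sigma+q^2/2)$. For $X=\tilde\sigma y$, define
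$$
h(y)=\operatorname{sign}(y)\min\{q,\ 2^{\hat e/q}/\tilde\sigma\}.
$$
The function $h$ is odd and $|h|\le q$. If $q\ge8$ and $2^{1-q/2}\le|y|\le q$, then $\hat e=\lfloor q\log|X|\rfloor$, so $|h(y)-y|\le|y|/q$. Hence
$$
\mathbb E(h(G)-G)^2\le q^{-2}+(q+1)^22^{1-q/2}+4\,\mathbb E\big[G^2\mathbb 1\{|G|>q\}\big]. \tag{9}
$$

Choose a power of two $q\ge8$ for which the right sides of (8) and (9) are at most $\varepsilon^2$. By the Cauchy–Schwarz inequality, both $F=f$ and $F=h$ then satisfy
$$
|\mathbb E[GF(G)]-1|\le\varepsilon,\qquad
\mathbb EF(G)^2\le(1+\varepsilon)^2,\qquad
|\mathbb E[(G^2-1)F(G)]|\le\sqrt2\,\varepsilon. \tag{10}
$$
Put $b_0=\lceil(3q+1)/\varepsilon\rceil$, and let $S\ge q^2/\varepsilon$ be a power of two.

*Periodic quantizers.* For $1\le\beta<b_0$ and $u,v\in\mathbb R$, define
$$
f_{\beta,u,v}(y)=\mathbb E\big[G\mid\Pi_\beta(u+2^vG)=\Pi_\beta(u+2^vy)\big],
$$
$$
\iota_\beta(u,v)=\mathbb E[Gf_{\beta,u,v}(G)]=\mathbb Ef_{\beta,u,v}(G)^2,
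\qquad
\tau_\beta(u,v)=\mathbb E[(G^2-1)f_{\beta,u,v}(G)].
$$
All cell probabilities are positive and smooth in $(u,v)$, and adding $1$ to $u$ only permutes the labels. So $\iota_\beta$ and $\tau_\beta$ are continuous and $1$-periodic in $u$. For the same reason, $f_{\beta,u,v}$ is uniformly bounded when $v$ is bounded.

For $x\notin\mathbb Z$ we have $\lfloor-x\rfloor=-1-\lfloor x\rfloor$. Hence $f_{\beta,-u,v}(y)=-f_{\beta,u,v}(-y)$ almost everywhere. Thus $\tau_\beta$ is odd in $u$, and
$$
\int_0^1\tau_\beta(u,v)\,du=0. \tag{11}
$$

Apply Lemma 1 to $\Pi_\beta$. By (1), $\iota_\beta(u,v)=tI(u,t)$ with $t=4^v$. Integrating the differential equation in (1) over one period removes the Laplacian and gives
$$
\frac{d}{dv}\int_0^1H(u,4^v)\,du=(\ln2)\int_0^1\iota_\beta(u,v)\,du .
$$
As $v\to-\infty$, the output becomes deterministic for $u\notin\mathbb Z$. As $v\to\infty$, it becomes uniform on $2^\beta$ values. By dominated convergence,
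$$
\int_{-\infty}^\infty\int_0^1\iota_\beta(u,v)\,du\,dv=\beta. \tag{12}
$$

Choose an integer $V$ such that, for all $\beta<b_0$, the part of this integral with $|v|\le V$ is at least $(1-\varepsilon)\beta$. Then use uniform continuity to choose an integer $M$ with the following property. For all $\beta<b_0$, every Riemann sum of $\iota_\beta$ or $\tau_\beta$ over the grid of mesh $1/M$ on $[0,1)\times[-V,V)$ is within $\varepsilon$ of the integral, whatever the choice of tags.

*Feasibility of Step 3.* For $L\ge C_\varepsilon$, we have $L\le|W|\le(1+\varepsilon)L$ and $b_0/L\le\varepsilon/2$. Let $N_l$ be the sum of $\min\{1,b_i/L\}$ over the large machines. By assumption, $(1-6\varepsilon)N\le N_l+N_s\le N$.

Each large machine uses at most $a_i+3q\le b_i$ bits, and $(1-\varepsilon)(b_i\wedge L)\le a_i\le b_i\wedge L$. There are at least $N_sL/b_0$ small machines, which is enough to supply those that send signs. The machines that send signs account for at most $\varepsilon N$ of the sum $N_s$.

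*Case 1: $\tilde\sigma\le S$.* The positions $j,\dots,j+2q$ lie in $W$. No arc is longer than the cycle. So the number of distinct large machines whose arc contains $j$ is within $1$ of $\sum a_i/|W|$, and it lies in $[(1-2\varepsilon)N_l-1,\ N_l+1]$. Put these machines in $\mathcal I$, with $f_i=f$.

A small machine with parameters $(\beta,\alpha,\ell)$ sends $\Pi_\beta(u+2^vy)$, where
$$
y=(X_i-\tilde\theta)/\tilde\sigma,\qquad u=\alpha+2^{-\ell}\tilde\theta,\qquad v=\log\tilde\sigma-\ell .
$$
Put it in $\mathcal I$, with $f_i=f_{\beta,u,v}$, if $v\in[-V,V)$. This selects $\sum_\beta2VM^2\nu_\beta\le2VN$ small machines.

By the hypothesis on $W$, each grid cell contains exactly one of the points $(u\bmod1,v)$. By (11) and (12), the small machines with budget $\beta$ therefore contribute:

- the same amount, at least $(1-2\varepsilon)\beta M^2\nu_\beta$, to $\Lambda$ and to $\Omega$;
- at most $\varepsilon M^2\nu_\beta$ in absolute value to $\Gamma$.

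Finally,
$$
\sum_\beta\beta M^2\nu_\beta\ge\frac{\sum_\beta\beta m_\beta}{|W|}-b_0^2M^2\ge\frac{N_s-\varepsilon N}{1+\varepsilon}-b_0^2M^2 .
$$
Together with (10), these bounds give (3) for $N\ge C_\varepsilon$.

*Case 2: $\tilde\sigma>S$.* Use $\lfloor N_l\rfloor$ large machines, with $h_i=h$. Use also all the small machines that send signs, with $h_i=\sqrt{2/\pi}\,\operatorname{sign}$. For the latter, $\mathbb E[Gh_i(G)]=\mathbb Eh_i(G)^2=2/\pi$. By (10) and oddness, the functions $h_i$ satisfy (3) with $\Gamma=0$.

The computable functions are $f_i(y)=h_i(y+\tilde\theta/\tilde\sigma)$. For a bounded function $F$ and a polynomial $P$,
$$
\big|\mathbb E[P(G)F(G+a)]-\mathbb E[P(G)F(G)]\big|\le|a|\,\|F\|_\infty\|(P\phi)'\|_1 .
$$
Passing from $h_i$ to $f_i$ thus changes each summand of $\Lambda$, $\Omega$ and $\Gamma$ by at most $Cq^2/\tilde\sigma\le C\varepsilon S/\tilde\sigma$. There are at most $2N$ summands, so (3) holds.

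In both cases, $|\mathcal I|/N$ and all the $\|f_i\|_\infty$ are bounded in terms of $\varepsilon$ alone. ∎

### 6.5. Proof of Theorems 2 and 4

Let $d=1$, $L=J/K$ and $N=N_K$. It suffices to prove the risk bound with $C\varepsilon$ in place of $\varepsilon$. The risk never exceeds $1$, so we may assume $\sigma_0\le\sigma\le\sqrt N$.

*Forming the groups.* Give machine $i$ the weight $\min\{1,b_i/L\}$, so that the total weight is $N$. To form a group with at least $\beta$ bits, add machines until that number is reached. This is possible whenever the unused weight is at least $\beta/L$, and the resulting group has weight at most $\beta/L+1$.

A group of Step 1 needs at most $J+\frac12\log N+5$ bits. So Step 1 uses weight at most $k(K+\log N+6)$. This is at most $\varepsilon N$ when $N\ge C_\varepsilon K\log(2K)$.

A group of Step 2 needs at most $2(|W|+1)\le3L$ bits. So Step 2 uses weight at most $4n\le5\varepsilon N$. Weight at least $(1-6\varepsilon)N$ remains for Step 3, as Lemma 2 requires.

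*Analysis of Step 1.* By Lemma 3(a), there is an absolute constant $C_0\ge1$ such that $\mathbb P(|Y_l-\theta|>C_0\sigma)\le0.1$ for every $l$. Fix a family of at most $C$ intervals of length $\sigma/4$ such that every interval of length at most $\sigma/8$ inside $[\theta-3C_0\sigma,\theta+3C_0\sigma]$ lies in one of them.

The $Y_l$ are independent. By Lemma 3(b) and Hoeffding's inequality, both of the following hold except with probability at most $Ce^{-k/50}\le CN^{-4}$:

- at least $0.8k$ of the $Y_l$ are within $C_0\sigma$ of $\theta$;
- each interval in the family contains fewer than $0.8k$ of the $Y_l$.

Call this event $E_1$. The first property gives $s\le2C_0\sigma$, and it shows that $[\theta_0,\theta_0+s]$ meets $[\theta-C_0\sigma,\theta+C_0\sigma]$. So $[\theta_0,\theta_0+s]$ lies within $3C_0\sigma$ of $\theta$. The second property then gives $s>\sigma/8$. With $C_1=24C_0$, on $E_1$ we have
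$$
\sigma/C_1\le s\le C_1\sigma,\qquad|\theta_0-\theta|\le C_1s. \tag{13}
$$
Projection onto $[-J,0]$ is a contraction. Hence, on $E_1$,
$$
\operatorname{dist}(\log\sigma,\mathcal B)\le\log C_1+\log(\sigma\vee1). \tag{14}
$$
We take $D=q+V+\log S+3\log C_1+4$.

*Analysis of Step 2.* Condition on the transcripts of Step 1 and assume $E_1$. All the remaining encoders are now fixed. By (13), the selected level satisfies
$$
\sigma\le2^j\le2C_1^2\sigma,\qquad|\omega(\theta-\theta_0)|\le1 .
$$
Put $\lambda=\max\{1,\sigma/S\}^{1/2}\le N^{1/4}$.

If $2^j\le S$, then $\sigma\le S$, so (14) shows that $j\in W$. All $n$ groups then report this level. If $2^j>S$, at least $cn/\lambda$ groups report it, because $S2^{-j}\ge c/\lambda^2$ and $n/\lambda\ge\varepsilon N^{3/4}$ is large.

The reports are independent and bounded, with mean $\varphi=e^{\mathrm i\omega\theta-\omega^2\sigma^2/2}$. Let $\psi=|\hat\varphi-\varphi|$. Hoeffding's inequality gives
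$$
\mathbb P(\psi>x)\le4e^{-cnx^2/\lambda},\qquad
\mathbb E\psi^2\le C\lambda/n,\qquad
\mathbb E\psi^4\le C\lambda^2/n^2. \tag{15}
$$
The number $e^{-\mathrm i\omega\theta_0}\varphi$ lies in the fixed compact set
$$
\{e^{\mathrm iu-v^2/2}:\ |u|\le1,\ (2C_1^2)^{-1}\le v\le1\}.
$$
The map recovering $(u,v)$ is well defined and Lipschitz on a neighborhood of this set. So there is an absolute constant $c_0>0$ such that, on the event $E_2=\{\psi\le c_0\}$,
$$
|\tilde\theta-\theta|+|\tilde\sigma-\sigma|\le C\sigma\psi\le\sigma/4. \tag{16}
$$
Let $E=E_1\cap E_2$. By (15), $\mathbb P(E^c)\le CN^{-4}$ when $N\ge C_\varepsilon$.

On $E$, the inequality $\tilde\sigma\le S$ implies $\sigma\le2S$. Also $|\log\tilde\sigma-\log\sigma|\le1$. By (14) and the choice of $D$, Lemma 2 therefore applies on $E$.

*Analysis of Step 4.* Condition on the transcripts of Steps 1 and 2, and assume $E$. The variables $(X_i-\tilde\theta)/\tilde\sigma$, $i\in\mathcal I$, are independent with law $\mathcal N(\delta,\rho^2)$, where
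$$
\delta=(\theta-\tilde\theta)/\tilde\sigma,\qquad\rho=\sigma/\tilde\sigma .
$$
By (16), $|\delta|+|\rho-1|\le\min\{C\psi,1/3\}$. In this range, the second derivatives of their density with respect to $(\delta,\rho)$ are bounded in $L^1$. By Taylor's formula, the density therefore equals
$$
\phi(y)\{1+\delta y+(\rho-1)(y^2-1)\}
$$
up to an error of $L^1$ norm at most $C\psi^2$.

The sum in Step 4 consequently has conditional mean $\delta\Lambda+(\rho-1)\Gamma+O(A^2N\psi^2)$. Its conditional variance is at most $\Omega+CA^3N\psi$. Note that $\tilde\theta+\tilde\sigma\delta=\theta$ and $\min\{1,S/\tilde\sigma\}\le2/\lambda^2$. By (3) and (16), the conditional mean squared error of $\theta^\dagger$ is at most
$$
\frac{\sigma^2}N\big(1+C\varepsilon+CA^3\psi\big)+C\sigma^2\Big(\frac{\varepsilon^2\psi^2}{\lambda^4}+A^4\psi^4\Big).
$$
On $E$, both projection intervals contain $\theta$, so the projections cannot increase the error. Using (15), $n\ge\varepsilon N$ and $1\le\lambda\le N^{1/4}$, we obtain
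$$
\mathbb E\big[(\hat\theta-\theta)^2\mathbb 1_E\big]\le\frac{\sigma^2}N\big(1+C\varepsilon+C_\varepsilon N^{-3/8}\big). \tag{17}
$$

*The exceptional event.* The endpoints of $[\theta_0,\theta_0+s]$ are among the $Y_l$. For every outcome, the projections therefore ensure that
$$
|\hat\theta-\theta|\le|\theta_0-\theta|+C_1s\le(1+2C_1)\max_l|Y_l-\theta| .
$$
By Lemma 3(a) and the Cauchy–Schwarz inequality,
$$
\mathbb E\big[(\hat\theta-\theta)^2\mathbb 1_{E^c}\big]\le C\sigma^2\sqrt{k\,\mathbb P(E^c)}\le C\sigma^2\frac{\sqrt{\ln N}}{N^2}.
$$
Together with (17), this proves Theorem 4. Taking $K=1$ proves Theorem 2 for $d=1$.

*General dimension.* Let $K=1$, and reduce each budget to $b_i\wedge d\lfloor J\rfloor$. Going through the machines in order, deal their bits cyclically to the $d$ coordinates. Each machine gives at most $\lfloor J\rfloor$ bits to each coordinate, and the totals of the coordinates differ by at most one.

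Every coordinate thus has univariate effective sample size at least $(1-1/J)N_1-1/J$. Apply the univariate result to each coordinate and add the risks. ∎

### 6.6. Proof of Corollary 1 and Theorem 3

*Sharp constants.* Under the stated assumptions, $J_*/J\to1$. Moreover,
$$
\sum_i\min\{1,Kb_i/(dJ_*)\}\le(J/J_*)N_K .
$$
The asymptotic formulas for $R_1$ and $R_K$ therefore follow from Theorems 1, 2, 4 and 5.

Under a total budget, every allocation has $N_1\le\min\{m,B/(dJ)\}$. Giving $\lceil dJ\rceil$ bits to as many machines as possible achieves $N_1\ge\min\{m,\lfloor B/\lceil dJ\rceil\rfloor\}$. These two bounds are asymptotically equal, which completes Theorem 3(i).

*The rate in Corollary 1.* Let $C'\ge1$ be the constant of Theorem 4 for $\varepsilon=1$. If $J/K<C'$, enlarge the model by replacing $J$ with $C'K$. Since $K\le J$, this divides $N_K$ by at most $C'$. Theorem 4 then gives $R_K\le2C'm/N_K$ whenever $N_K\ge C'^2K\log(2K)$. Theorem 5 supplies the matching lower bound.

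*Theorem 3(ii), upper bound.* If $N_1\ge C'^2$, use the preceding paragraph. Otherwise, let the machines jointly send the $B$ Gray digits $g_{-B},\dots,g_{-1}$, and decode them. By Lemma 3(a), the risk is at most $\min\{1,C(\sigma^2+4^{-B})\}$. Hence $R_1\le Cm(1+4^{J-B})$, and in this case $m\le C'^2m/N_1$.

*Theorem 3(ii), lower bound.* Theorem 1 gives the term $m/N_1$. For the other term, note that given $U$ the estimator takes at most $2^B$ values. If $\theta$ is uniform on $[0,1]$, it is within distance $x$ of one of these values with probability at most $2^{B+1}x$. The Bayes risk is therefore at least $4^{-B}/12$. Taking $\sigma=\sigma_0$ gives $R_1\ge m4^{J-B}/12$.

*Theorem 3(ii), total budget.* The maximum of $N_1$ over allocations with sum $B$ is of order $\min\{m,B/J\}$. For $B\ge\lceil J\rceil$ this follows from the two bounds on $N_1$ above. For $B<\lceil J\rceil$, every allocation has $N_1=B/J$. Minimizing the formula for $R_1$ over $b$ now gives the formula for $R_{ind}$. ∎
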